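\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{datainput}{Data Input}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tO}{\tilde O}

\title{Near-Tight Quantum Query Bounds for Online Portfolio Optimization in Large Oblivious Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim and Rebentrost gave a quantum algorithm for online portfolio optimization with $n$ assets and $T$ trading days that has regret $O(\sqrt{\log n/T})$ and run time $\tO(T^3\sqrt n)$. We ask how far this can be improved when the price relatives have a constant lower bound and the market is oblivious, that is, fixed before trading starts. We prove that a small expected regret $\epsilon$ requires $\Omega(\sqrt n/\epsilon^{3/2})$ price queries once $n$ exceeds a constant times $1/\epsilon$. If past days can be queried in superposition, we attain regret $\epsilon$ with $\tO(\sqrt n/\epsilon^{3/2}+1/\epsilon^3)$ expected queries, for all horizons $T$ above a constant times $\epsilon^{-2}\log(n/\epsilon)+\log^9 n$. In this query model, for $n\ge T^{3/2}$ and $T$ above a constant times $\log^9n$, regret $O(\sqrt{\log n/T})$ therefore takes $\tilde\Theta(\sqrt n\,T^{3/4})$ queries, which is less than one Grover search per day. The same algorithm has the optimal transaction cost up to a constant factor.
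\end{abstract}

\section{Introduction}

\subsection{Online optimization}
An online algorithm commits to each decision before it sees the data that determine the payoff. It is judged by its regret against the best fixed decision. For $n$ options, multiplicative weight updates give a regret that grows only with $\sqrt{\log n}$, but every update touches all $n$ weights. Quantum algorithms avoid this by keeping the weights implicit and sampling from them \cite{Hedge,vAG,Bouland}. The dependence on $n$ drops to $\sqrt n$. In exchange, each sample requires a new look at the history, and the dependence on the number of rounds becomes worse.

\subsection{Portfolio optimization}
In online portfolio selection \cite{Cover}, the decision is a distribution of wealth over $n$ assets, and the benchmark is the best constant rebalanced portfolio. Helmbold \textit{et al.} \cite{Helmbold} obtained regret $O(\sqrt{\log n/T})$ in time $O(Tn)$ when the price relatives are at least a constant $r_{\min}>0$.

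Lim and Rebentrost \cite{LR} quantized this algorithm. They invest in a sample of assets, paying a fee $C$ for each, and obtain the same order of regret with run time $\tO(T^3\sqrt n)$ and transaction cost $\tO(T^2C)$. They give no lower bound for either quantity.

\subsection{Our work}
We treat $r_{\min}$ as a constant and study oblivious markets. Theorem~\ref{thm:lower} shows that expected regret $\epsilon$ requires $\Omega(\sqrt n/\epsilon^{3/2})$ queries and transaction cost $\Omega(TC/\epsilon)$, for small $\epsilon$ and $n$ above a constant times $1/\epsilon$. The hard market is independent from day to day.

Theorem~\ref{thm:main}, which takes most of the work, shows that no oblivious market is substantially harder, provided that $n\ge\epsilon^{-3}$ and the horizon is long enough. This upper bound uses a \emph{joint oracle}, which accepts a superposition of past days as well as of assets. Reference~\cite{LR} has one \emph{daily oracle} for each day. Our lower bound holds for both kinds of access. Table~\ref{tab} lists the bounds at the regret of Reference~\cite{LR}.

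\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Result & Oracle & Queries & Transaction cost\\
\hline
Reference~\cite{LR} & daily & $\tO(\sqrt n\,T^3)$ & $O(T^2C\log T)$\\
\hline
Corollary~\ref{cor} & daily & $\tO(\sqrt n\,T^{5/4})$ & $O(T^{3/2}C/\sqrt{\log n})$\\
\hline
Theorem~\ref{thm:main} & joint & $\tO(\sqrt n\,T^{3/4})$ & $O(T^{3/2}C/\sqrt{\log n})$\\
\hline
Theorem~\ref{thm:lower} & either & $\Omega(\sqrt n\,(T/\log n)^{3/4})$ & $\Omega(T^{3/2}C/\sqrt{\log n})$\\
\hline
\end{tabular}
\caption{Bounds for expected regret $O(\sqrt{\log n/T})$ in oblivious markets. Here $r_{\min}$ is constant, $n\ge T^{3/2}$, and $T$ is at least a large constant times $\log^9n$. Our query counts are in expectation.}
\label{tab}
\end{table}

The lower bound has a short explanation. A good portfolio must diversify over about $1/\epsilon$ assets that have an edge of order $\epsilon$. Finding them takes $\sqrt{n/\epsilon}$ tests, and each test takes $1/\epsilon$ queries.

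A matching algorithm can afford to find only $\tO(1/\epsilon)$ hidden assets during the entire run, even if the best assets keep changing. It also has no budget for estimating the return of a dense portfolio. We therefore keep a small random pool of assets and measure all other assets against the portfolio formed from this pool. This is circular, because the pool determines the distribution from which it is sampled. Three steps resolve the difficulty.
\begin{enumerate}
\item The sampling rate of an asset never decreases, so old samples stay useful. The rate doubles each time the asset clearly outperforms us. When a sampled asset does so, we win a bet on it. Many wins imply a large gain over a baseline strategy, at which point we can stop and follow the baseline.
\item The sampling rates see our return only through Gaussian noise. The noise is too small to affect the order of the regret, but it hides the presence of any one sample. The number of wins in the pool then bounds the total sampling rate.
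\item On average over the assets, a clear gain on a time interval occurs only polylogarithmically often. Testing the latest interval first therefore makes the quantum searches cheap in total.
\end{enumerate}

\subsection{Related work}
Quantum multiplicative weights were studied in References~\cite{Hedge,vAG}. Bouland \textit{et al.} \cite{Bouland} improved dynamic Gibbs sampling and solved zero-sum games in time $\tO(\sqrt n/\epsilon^{5/2}+1/\epsilon^3)$, with superposition access to both matrix indices. These methods draw fresh samples in every round. We know of no earlier query lower bound for the problem of Reference~\cite{LR}.

The closest lower bound is by Chen and de Wolf \cite{CdW}. For the offline Lasso problem they prove $\Omega(\sqrt n/\epsilon^{3/2})$, against an upper bound of $\tO(\sqrt n/\epsilon^2)$. Our hard market adapts their hidden set of slightly biased coordinates. We analyze it directly by an adversary argument \cite{Amb02} on a purified random input, in the spirit of Belovs \cite{Belovs}.

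The closest work to our algorithm is by Asi \textit{et al.} \cite{Asi}. They show that polylogarithmically many distinct experts suffice for total regret $\tO(\sqrt T)$ against an oblivious adversary. We take from them the principle that following a rising expert from a random level earns a surplus, which limits the number of experts needed. Their learner sees all payoffs and competes with one expert. Ours must compete with mixtures under logarithmic utility, using a sublinear number of queries, and it loses no logarithmic factor in the regret in the range of Table~\ref{tab}.

Several other ingredients are known. Doubling the sampling rate of violators is due to Clarkson \cite{Clarkson}. Noise is used to protect a reused sample in adaptive data analysis and robust streaming \cite{Dwork,Hassidim}. Our bets follow the Prod rule with a fixed weight on a baseline \cite{Prod,Sani}, and we stack learners as in online boosting \cite{Boost}. The two-step search is a form of variable-time search \cite{Amb10}.

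\section{Preliminaries}

\subsection{Notations}
Let $[n]=\{1,\dots,n\}$ and let $\mathbf e_i$ be the $i$-th unit vector. For a vector $v$ and a set $S$, write $v(S)=\sum_{i\in S}v_i$. Logarithms are natural unless a base is shown. A dyadic interval is a set $\{j2^a+1,\dots,(j+1)2^a\}$ with integers $a,j\ge0$.

We abbreviate $r=r_{\min}\in(0,1)$. All constants may depend on $r$, and $K$ denotes a sufficiently large constant. The notation $\tO$ hides powers of $\log(n/\epsilon)$, or of $\log(nT)$ in bounds that involve $T$.

\subsection{The computational model}
As in Reference~\cite{LR}, we ignore the finite precision of real arithmetic. Prices are available only through the following oracle.

\begin{datainput}[Joint oracle]\label{input}
From the end of day $t$, the algorithm may apply the unitary
$\ket{s,i,z}\mapsto\ket{s,i,z\oplus\rho^{(s)}_i}$ for $s\le t$ and $i\in[n]$. The unitary acts as the identity on all other indices.
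\end{datainput}

A daily oracle is the special case in which $s$ is classical. An algorithm makes $Q$ expected queries if its expected number of oracle calls is at most $Q$ on every market.

\section{The online portfolio optimization framework}

Before day $t$, the algorithm outputs a classical description of a probability vector $w^{(t)}\in\mathbb R^n$. Its performance and the benchmark are
\[
LS=\frac1T\sum_{t=1}^T\log(w^{(t)}\cdot\rho^{(t)}),\qquad
LS^*=\max_u\frac1T\sum_{t=1}^T\log(u\cdot\rho^{(t)}),
\]
where $u$ ranges over probability vectors. The \emph{regret} is $LS^*-LS$, and the \emph{total regret} is $T(LS^*-LS)$.

\begin{assumption}
The market $\rho^{(1)},\dots,\rho^{(T)}\in[r,1]^n$ is fixed before the algorithm starts, and $\max_i\rho_i^{(t)}=1$ for all $t$.
\end{assumption}

\begin{assumption}
On each day, every asset with positive weight incurs a fee $C$. The fees are counted separately from the regret.
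\end{assumption}

\subsection{The lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\epsilon\le1/K$, $n\ge K/\epsilon$ and $T\ge1$. Suppose that a quantum algorithm has expected regret at most $\epsilon$ on every market. Then it makes $\Omega(\sqrt n/\epsilon^{3/2})$ expected queries, and its expected transaction cost is $\Omega(TC/\epsilon)$ on some market.
\end{theorem}

\begin{proof}
\emph{The market.} Put $d=1-r$, $\mu=(1+r)/2$, $\gamma=20\mu\epsilon/d$ and $k=K_1/\epsilon$, where $K_1$ is a large constant chosen before $K$. Let $n'=n-2$ and $p=k/n'$. We may assume $\gamma\le1/4$ and $p\le1/2$.

Draw independent bits $z_1,\dots,z_{n'}$ with mean $p$, and let $Z=\{i:z_i=1\}$. Independently for all $t$ and $i\le n'$, let $\rho_i^{(t)}=1$ with probability $1/2+\gamma z_i$, and let $\rho_i^{(t)}=r$ otherwise. On each day a fair coin gives the last two assets the values $(1,r)$ or $(r,1)$, so the largest entry is $1$.

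\emph{Low regret reveals many members of $Z$.} Chebyshev's inequality gives $\Pr[|Z|<k/2]\le4/k$. If $|Z|\ge k/2$, the uniform portfolio on $Z$ has mean return $\mu+d\gamma$ and variance at most $1/k$. By Fact~\ref{fact:elem}(ii), its expected log return is at least $\log\mu+20\epsilon-(\gamma^2+1/k)/(2r^2)$. Since $LS^*\ge\log r$ always, large $K_1$ and $K$ give
\[
\E\,LS^*\ge\log\mu+19\epsilon.
\]

Let $v$ be the algorithm's portfolio on a uniformly random day, restricted to $[n']$. Given $z$, the portfolio of each day is independent of that day's prices. Each of the first $n'$ prices has variance at least $3d^2/16$. Fact~\ref{fact:elem}(ii) now yields
\[
\log\mu+18\epsilon\le\E\,LS\le\log\mu+20\epsilon\,\E\,v(Z)-\tfrac3{32}d^2\,\E\|v\|_2^2 .
\]
Hence
\begin{equation}\label{eq:spread}
\E\,v(Z)\ge0.9,\qquad \E\|v\|_2^2\le22\epsilon/d^2 .
\end{equation}
By Cauchy--Schwarz, the expected support size of $v$ is $\Omega(1/\epsilon)$. This proves the bound on the transaction cost.

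Let $S=\{i\le n':v_i\ge1/(4k)\}$. Then $|S|\le4k$ and $\E\,v(Z\setminus S)\le1/4$, so $\E\,v(Z\cap S)\ge1/2$. Cauchy--Schwarz and Eq.~\eqref{eq:spread} give $\E|Z\cap S|\ge2\alpha k$, where $\alpha=d^2/(176K_1)$.

Suppose that the algorithm makes $Q$ expected queries. Abort it, and set $S=\emptyset$, if it tries to exceed $Q'=4Q/\alpha$ queries. This happens with probability at most $\alpha/4$, so still $\E|Z\cap S|\ge\alpha k$.

Let $z^{i,b}$ be $z$ with its $i$-th bit set to $b$. Let $a_{i,b}$ be the probability that $i\in S$ when the hidden vector is $z^{i,b}$. For large $K$,
\begin{equation}\label{eq:find}
\sum_i\E\,a_{i,1}\ge\frac{\alpha k}p=\alpha n',\qquad
\sum_i\E\,a_{i,0}\le\frac{4k}{1-p}\le\frac{\alpha n'}4 .
\end{equation}

\emph{Each query makes little progress.} Defer all measurements and purify the prices. For $i\le n'$, the entry $(t,i)$ is then a qubit in the state $U^{z_i}\ket+$. Here $U$ is the rotation by the angle $\frac12\arcsin(2\gamma)$, so $\|U-I\|\le2\gamma$.

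Let $\varphi_z$ be the joint state of the algorithm and the prices, with $U^{-z_i}$ applied to every qubit $(t,i)$. This change of basis does not affect the law of $S$, and it makes the initial state independent of $z$. A query at index $(t,i)$ now acts as the original query conjugated by $U^{z_i}$ on that single qubit.

Let $\Pi_i$ project the query register onto asset $i$. The query operators for $z^{i,0}$ and $z^{i,1}$ commute with $\Pi_i$, agree on its kernel, and differ in norm by at most $4\gamma$. Consider
\[
\Psi=\sum_i\E\|\varphi_{z^{i,0}}-\varphi_{z^{i,1}}\|^2 .
\]
It starts at $0$, and only queries change it. One query increases it by at most
\[
8\gamma\sum_i\E\big[\|\Pi_i\varphi_{z^{i,0}}\|\,\|\Pi_i\varphi_{z^{i,1}}\|\big]
\le\frac{8\gamma}{\sqrt{p(1-p)}}\le\frac{12\gamma}{\sqrt p}.
\]
The first inequality follows from Cauchy--Schwarz and
\[
\sum_i\E\big[(1-p)\|\Pi_i\varphi_{z^{i,0}}\|^2+p\|\Pi_i\varphi_{z^{i,1}}\|^2\big]=\sum_i\E\|\Pi_i\varphi_z\|^2\le1 .
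\]
At the end of the algorithm,
$\|\varphi_{z^{i,0}}-\varphi_{z^{i,1}}\|^2\ge(\sqrt{a_{i,1}}-\sqrt{a_{i,0}})^2\ge a_{i,1}/2-a_{i,0}$.
So $\Psi\ge\alpha n'/4$ by Eq.~\eqref{eq:find}. It follows that $Q'\ge\alpha\sqrt{n'k}/(48\gamma)=\Omega(\sqrt n/\epsilon^{3/2})$.
\end{proof}

\subsection{Pool-based online portfolio optimization algorithm}\label{sec:pool}

We first describe an ideal randomized procedure, called a \emph{stage}. It receives a baseline strategy $b^{(t)}$ online, together with a number $\Gamma$. If the baseline has total regret at most $\Gamma$, the stage will have total regret at most $\Gamma/2$. The baseline does not depend on the randomness of the stage, so we regard it as fixed. Write $\beta_t=b^{(t)}\cdot\rho^{(t)}$.

\paragraph{Parameters.}
Set
\[
N=nT,\quad\Lambda=30\log N,\quad\kappa=e^{-\Lambda}=N^{-30},\quad X=2/r,\quad h=1+\log_2T .
\]
Until the proof of Theorem~\ref{thm:main}, $T$ is a power of two with $T\ge K\Lambda^9$. We assume that $\Gamma_*\le\Gamma\le T\log(1/r)$, where $\Gamma_*=14X\sqrt{\Lambda T}$. Define
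\[
\eta=\frac{24\Lambda}\Gamma,\qquad R=\frac1{\eta\Lambda^3},\qquad\theta=\frac{2\Lambda}R,\qquad
\nu=\frac1{\sqrt{2\Lambda}},\qquad D=\frac{4e^5\Lambda\sqrt T}{r^2}.
\]
Let $p_\ell=2^\ell/n$, and let $L$ be the least integer with $p_L\ge2\Lambda$. Let $P$ be the least power of two with $P\ge16\Lambda^8$. Cut $[T]$ into $P$ \emph{windows} of length $T/P$. Since $\eta X\le2\sqrt{\Lambda/T}$, we have
\begin{equation}\label{eq:par}
\frac1N\le\eta\le\theta\le\frac1{2X},\qquad \frac{\theta^2X^2T}P\le\Lambda,\qquad X\le R,\qquad 10h\le\Lambda,\qquad 10L+2\le\Lambda .
\end{equation}

\paragraph{Signals.}
After day $t$, the stage computes $y_t=1/(w^{(t)}\cdot\rho^{(t)})\in[1,1/r]$ and draws an independent standard Gaussian $\xi_t$. The \emph{signal} $\tilde y_t$ is $y_t+\nu\xi_t$, clipped to $[0,X]$. Put
\[
x_{t,i}=\tilde y_t\rho_i^{(t)}-1\in[-X,X],\qquad
H_i(j)=\sum_{t\le jT/P}\log(1+\eta x_{t,i}).
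\]
The \emph{gain} of asset $i$ on an interval $I$ is $\sum_{t\in I}x_{t,i}$.

\paragraph{Tracks.}
A \emph{test} is a randomized procedure whose acceptance probability depends only on the market and the past signals. A \emph{track} consists of checkpoints $t_0<\dots<t_J$ and of numbers $F_{i,\ell}(j)\in[0,1]$, for every asset $i$ and every level $0\le\ell\le L$. These numbers are nondecreasing in $j$. We always set $F_{i,0}(j)=1$ for $j\ge0$, and $F_{i,\ell}(-1)=0$.

\begin{defn}[Fast and slow tracks]
There is one \emph{fast track} for each window and each power of two in $[R/X,T/P]$. It cuts the window into intervals $I_j=(t_{j-1},t_j]$ of that length. The test for $(i,I_j)$ accepts with probability $\psi_i(j)$. We require $\psi_i(j)\ge1-\kappa$ if the gain of $i$ on $I_j$ is at least $2R$, and $\psi_i(j)\le\kappa$ if it is below $R$. For $\ell\ge1$, $F_{i,\ell}(j)$ is the probability that at least $\ell$ of the independent tests for $I_1,\dots,I_j$ accept.

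There is one \emph{slow track}, with $t_j=jT/P$. For $\ell,j\ge1$, its test for $(i,\ell,j)$ accepts with probability at least $1-\kappa$ if $H_i(j)\ge10\ell+1$, and at most $\kappa$ if $H_i(j)<10\ell-1$. Here $F_{i,\ell}(j)$ is the probability that at least one of the independent tests for $(i,\ell,1),\dots,(i,\ell,j)$ accepts.
\end{defn}

The slow track follows the cumulative performance of the assets. The fast tracks prevent an asset from moving far ahead between two slow checkpoints.

\paragraph{Tokens and bets.}
Write $\Delta F_{i,\ell}(j)=F_{i,\ell}(j)-F_{i,\ell}(j-1)$. At checkpoint $j$ of a track, and for each level $\ell$, a factor $\omega\in[1,4]$ is drawn with fresh randomness. Its law may depend on the market and the past signals, but on nothing else. It will model the error in estimating a normalization. Then each asset $i$ independently receives a Poisson number of \emph{tokens}, with mean
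\begin{equation}\label{eq:rate}
\omega\,p_\ell\,\Delta F_{i,\ell}(j).
\end{equation}
Tokens of level $L$ are \emph{open}, and the others are \emph{hidden}.

Tokens place \emph{bets} on their assets. A bet has a stake and a rate. The rate is $\eta$ on the slow track and $\theta$ on the fast tracks. While a bet on asset $i$ is live, day $t$ multiplies its stake by $1+\text{rate}\cdot x_{t,i}$.
\begin{itemize}
\item An open token places one bet with initial stake $\kappa$. The bet closes at the last checkpoint of its track.
\item A hidden slow token places one bet with initial stake $1$. The bet \emph{wins} and closes when its stake reaches $e^5$.
\item A hidden fast token places a bet with initial stake $\kappa$ at the start of each later interval of its track. The bet \emph{wins} and closes when its stake reaches $1$. Otherwise it closes at the end of that interval.
\end{itemize}

\begin{algorithm}[h]
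\caption{One Stage of Pool-based Online Portfolio Optimization}\label{alg}
\begin{algorithmic}[1]
\Require $n$, $T$, $r$, $\Gamma$, and a baseline $b^{(t)}$ given online.
\State Create the tokens of all checkpoints equal to $0$.
\For{$t=1$ to $T$}
\State Place the bets that are due. Let $\phi_i$ be the total live stake on asset $i$, and let $\Phi=\sum_i\phi_i$.
\State Output $w^{(t)}=\big(Db^{(t)}+\sum_i\phi_i\mathbf e_i\big)/(D+\Phi)$.
\State After the day, query the prices of the assets with live bets. Compute $y_t$ and draw $\tilde y_t$.
\State Update the stakes, close the bets that are due, and create the tokens of all checkpoints equal to $t$.
\State If $\sum_{s\le t}(1-\tilde y_s\beta_s)\ge2\Gamma$, then \emph{stop} and output the baseline on all later days.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} defines the stage. All of its quantities are frozen when it stops. The \emph{weight} of a track is $\sum_{i,\ell}p_\ell F_{i,\ell}$, evaluated at the last checkpoint reached, or $0$ if none is reached. Let $W_{\rm s}$ be the weight of the slow track, let $W_{\rm f}$ be the total weight of the fast tracks, and let $W=W_{\rm s}+W_{\rm f}$. By Eq.~\eqref{eq:rate}, the expected number of tokens is at most $4\E W$. There are at most $1+Ph\le T$ tracks, each of weight at most $8\Lambda n$. So $4W\le N^2$ always.

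\subsection{Convergence theorem for one stage}

The \emph{capital} is the sum of stake divided by rate over all bets placed so far. A closed bet is counted with its closing stake. Let $M$ be the final capital.

\begin{lem}\label{lem:capital}
$\E M\le4D(\Gamma+1)+8\,\E W_{\rm s}/\eta+1\le N^5$.
\end{lem}

\begin{proof}
Let $V$ be the current capital plus $D\big(2\Gamma+2-\sum_s(1-\tilde y_s\beta_s)\big)$, where the sum runs over the days so far. Each term of the sum is at most $1$. By the stopping rule, $V$ is always at least the capital plus $D$. In particular, $V\ge D+\Phi$.

The definition of $w^{(t)}$ gives $y_t\big(D\beta_t+\sum_i\phi_i\rho_i^{(t)}\big)=D+\Phi$. Apart from new bets, day $t$ therefore changes $V$ by
\[
\sum_i\phi_ix_{t,i}+D(\tilde y_t\beta_t-1)=(D+\Phi)(\tilde y_t/y_t-1).
\]
We have $\tilde y_t\le y_t+\nu\xi_t+\max\{0,-\nu\xi_t-1\}$. By Fact~\ref{fact:elem}(iii), the conditional mean of the change is at most $\kappa V$. Since $(1+\kappa)^T\le2$,
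\[
\E M\le2\big(D(2\Gamma+2)+\E[\text{total initial capital of all bets}]\big).
\]
Hidden slow tokens contribute at most $4\E W_{\rm s}/\eta$ to the last expectation. The other tokens place at most $T$ bets each, and every such bet has initial capital at most $\kappa N$. They contribute at most $\kappa N^4\le1/2$. The second inequality of the lemma follows from $4W\le N^2$.
\end{proof}

Let $\mathcal G$ be the event that the following three conditions hold.
\begin{enumerate}
\item[(a)] For all $t$ and $i$, we have $|\nu\xi_t|\le1$, $|\sum_{s\le t}\nu\xi_s\rho_i^{(s)}|\le\sqrt T$ and $|\sum_{s\le t}\nu\xi_s\beta_s|\le\sqrt T$. In particular, no signal is clipped.
\item[(b)] $M\le1/\kappa$.
\item[(c)] Whenever $F_{i,L}(j)\ge1/2$ on a track, that track has created an open token on $i$ by checkpoint $j$.
\end{enumerate}
Each inequality in (a) fails with probability at most $2\kappa$. Condition (b) fails with probability at most $N^5\kappa$, by Markov's inequality. For (c), fix a track and an asset. The indicator that no open token has appeared, times the exponential of the sum of the level-$L$ means so far, is a nonnegative martingale with mean $1$. If (c) fails, this martingale reaches $e^{p_L/2}\ge1/\kappa$, which has probability at most $\kappa$. A union bound gives
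\begin{equation}\label{eq:good}
\Pr[\mathcal G]\ge1-N^6\kappa .
\end{equation}

\begin{lem}\label{lem:window}
On $\mathcal G$, $H_i(j)-H_i(j-1)\le1$ for every asset $i$ and every window $j$ that the stage completes.
\end{lem}

\begin{proof}
By Eq.~\eqref{eq:par}, $8h^2LR\le1/\eta$. It thus suffices to show that the gain of $i$ on the window is at most $8h^2LR$. Let $t$ be the first day on which its running gain in the window reaches $5h^2LR$. If there is no such day, we are done.

Cut the window into pieces, closing a piece as soon as its gain reaches $4hR$. A closed piece has gain below $5hR$, so at least $hL$ pieces are closed by day $t$. Each piece is a disjoint union of at most $2h$ dyadic intervals. One of these has gain at least $2R$, and hence length at least $2R/X$. There are at most $h$ possible lengths. Some fast track therefore has $L$ intervals of gain at least $2R$ by day $t$, and on it $F_{i,L}\ge1-L\kappa\ge1/2$.

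By (c), this track creates an open token on $i$ at the end of a day $t'\le t$. The running gain on day $t'$ is at most $5h^2LR+R$. Let $g$ be the gain on the rest of the window. By Fact~\ref{fact:elem}(i) and Eq.~\eqref{eq:par}, the closing stake of this token is at least $\kappa e^{\theta g-\Lambda}$. It is also at most $M\le1/\kappa$. So $g\le3\Lambda/\theta=3R/2$, and the claim follows.
\end{proof}

\begin{theorem}[One stage halves the regret]\label{thm:stage}
If the baseline has total regret at most $\Gamma$, then on $\mathcal G$ Algorithm~\ref{alg} has total regret at most $\Gamma/2$.
\end{theorem}

\begin{proof}
Suppose that the stage stops on day $\tau$. By (a),
\[
\sum_{t\le\tau}\log\frac{w^{(t)}\cdot\rho^{(t)}}{\beta_t}\ge\sum_{t\le\tau}(1-y_t\beta_t)\ge2\Gamma-\sqrt T\ge\Gamma .
\]
It follows the baseline afterwards, so its total regret is at most $0$.

Suppose that it does not stop. We claim that $H_i(P)\le3\Lambda$ for every $i$. This is clear if $H_i$ never reaches $10L+1$. Otherwise, let $j^*$ be the first checkpoint where it does. By (c), the slow track creates an open token on $i$ at some checkpoint $j\le j^*$. Lemma~\ref{lem:window} gives $H_i(j)\le10L+2\le\Lambda$. The final stake of this token is $\kappa e^{H_i(P)-H_i(j)}\le M\le1/\kappa$, which proves the claim.

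By Fact~\ref{fact:elem}(i) and $\Gamma\ge\Gamma_*$, we obtain $\sum_tx_{t,i}\le3\Lambda/\eta+\eta X^2T\le\Gamma/4$. For every portfolio $u$, condition (a) then gives
\[
\sum_t\log\frac{u\cdot\rho^{(t)}}{w^{(t)}\cdot\rho^{(t)}}
\le\sum_iu_i\sum_t(y_t\rho_i^{(t)}-1)\le\frac\Gamma4+\sqrt T\le\frac\Gamma2 .\qedhere
\]
\end{proof}

\subsection{The size of the pool}

We now show that few tokens are created. A token changes the later signals, and with them its own chance of winning. The next lemma bounds this effect.

\begin{lem}[One more hidden token]\label{lem:noise}
Fix a track, a checkpoint, an asset and a level $\ell<L$. Let $Y$ be the number of tokens created for this choice, and let $\lambda$ be the mean in Eq.~\eqref{eq:rate}. Set both to $0$ if the checkpoint is not reached. For every function $f$ of the signals with values in $[0,T]$,
\[
\E[Yf]\ge e^{-1}\E[\lambda f]-\kappa T\,\E\lambda .
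\]
\end{lem}

\begin{proof}
Condition on everything drawn before $Y$, which determines $\lambda$. We compare the continuations with $Y=m$ and $Y=m+1$. Describe a continuation by its unclipped signals, its factors $\omega$ and its other token counts.

The conditional laws of the factors and counts are the same functions of this description in both cases. So are the stopping rule and the stakes of all common tokens. The only difference is the mean $y_t$ of each unclipped signal. An extra stake $\sigma\le e^5$ on asset $i$ changes this mean by
\[
\delta_t=\frac{\sigma(1-y_t\rho_i^{(t)})}{D\beta_t+\sum_{i'}\phi_{i'}\rho_{i'}^{(t)}+\sigma\rho_i^{(t)}},\qquad|\delta_t|\le\frac{e^5}{r^2D}.
\]
Thus $\sum_t\delta_t^2/\nu^2\le1/(8\Lambda)$. The log-likelihood ratio of the second law to the first is
\[
\sum_t\Big(\frac{\delta_t\xi_t}\nu-\frac{\delta_t^2}{2\nu^2}\Big),
\]
where the $\xi_t$ are the noise variables of the first law. By Fact~\ref{fact:elem}(iii), under the first law it is below $-1$ with probability at most $\kappa$. Hence
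\[
\E[f\mid Y=m+1]\ge e^{-1}\E[f\mid Y=m]-\kappa T .
\]
Multiply by $\lambda\Pr[Y=m]=(m+1)\Pr[Y=m+1]$, sum over $m\ge0$, and remove the conditioning.
\end{proof}

\begin{theorem}[The pool is small]\label{thm:pool}
For every baseline, whatever its regret, $\E W=\tO(\sqrt T)$.
\end{theorem}

\begin{proof}
Fix a track, and let $J'$ be its last checkpoint reached. Let $f_i(j)\in[0,T]$ be the number of wins of a hidden token on $i$ created at checkpoint $j$. This is a function of the signals, whether or not such a token exists. We claim that on $\mathcal G$, for all $i$ and $\ell<L$,
\begin{equation}\label{eq:charge}
F_{i,\ell+1}(J')\le\sum_{j\le J'}\Delta F_{i,\ell}(j)f_i(j)+T\kappa .
\end{equation}

On a fast track, $\Delta F_{i,\ell+1}(j)\le\psi_i(j)F_{i,\ell}(j-1)$. If the gain on $I_j$ is below $R$, this is at most $\kappa$. Otherwise $\kappa\prod_{t\in I_j}(1+\theta x_{t,i})\ge\kappa e^{\theta R-\Lambda}=1$. Every hidden token on $i$ created on this track before $I_j$ then wins during $I_j$. Summing over $j$ gives Eq.~\eqref{eq:charge}.

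On the slow track, the left side is at most $P\kappa$ if $H_i$ stays below $10\ell+9$. Otherwise, let $j^*$ be the first checkpoint with $H_i(j^*)\ge10\ell+1$. Then $F_{i,\ell}(j^*)\ge1-\kappa$. By Lemma~\ref{lem:window}, $H_i(j)\le10\ell+2$ for all $j\le j^*$. From each of these checkpoints $H_i$ later rises by at least $7$, so $f_i(j)=1$. The right side of Eq.~\eqref{eq:charge} is therefore at least $1$.

Multiply Eq.~\eqref{eq:charge} by $p_\ell=p_{\ell+1}/2$, sum over $i$ and $\ell<L$, and take expectations. Level $0$ contributes at most $1$ to the weight of each track. Apply Lemma~\ref{lem:noise}, using $\omega\ge1$. By Eq.~\eqref{eq:good} and $4W\le N^2$, the complement of $\mathcal G$ and the terms with $\kappa$ contribute less than $1$ in total. We obtain
\[
\E[\text{slow wins}]\ge\frac{\E W_{\rm s}-1}{2e}-1,\qquad
\E[\text{fast wins}]\ge\frac{\E W_{\rm f}-Ph}{2e}-1 .
\]

A slow win contributes at least $e^5/\eta$ to $M$, and a fast win at least $1/\theta$. Since $e^4/2>27$, the slow wins outweigh the term $8\E W_{\rm s}/\eta$ in Lemma~\ref{lem:capital}. That lemma thus gives
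\[
\frac{\E W_{\rm s}}\eta+\frac{\E W_{\rm f}}\theta=O\Big(D\Gamma+\frac1\eta+\frac{Ph}\theta\Big).
\]
Multiply by $\theta\ge\eta$. As $\theta\Gamma=48\Lambda^5$ and $\theta/\eta=2\Lambda^4$, we conclude that $\E W=\tO(D)=\tO(\sqrt T)$.
\end{proof}

\subsection{The quantum online portfolio optimization algorithm}

It remains to create the tokens with few queries. We use the following standard forms of amplitude estimation and fixed-point amplitude amplification.

\begin{fact}[\cite{BHMT,YLC}]\label{fact:q}
Let $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(i)] Given superposition access to $m$ numbers in $[-a,a]$, a unitary circuit with $O((1+am/g)\log(1/\delta))$ queries estimates their sum with error less than $g$, except with probability $\delta$.
\item[(ii)] Let a unitary circuit accept with unknown probability $q\ge q_0$. Except with probability $\delta$, one can estimate $q$ within a factor $1.1$ using $q^{-1/2}\,\mathrm{polylog}(1/(q_0\delta))$ calls to the circuit and its inverse.
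\item[(iii)] Given $q'\le q$, a unitary circuit with $O(q'^{-1/2}\log(1/\delta))$ such calls prepares the normalized accepted state, up to a phase and an error $\delta$ in norm.
\end{enumerate}
\end{fact}

\begin{lem}[Two-step Poisson sampling]\label{lem:sample}
Let two unitary tests, on separate workspaces and controlled on $i\in[n]$, accept with probabilities $\psi_i$ and $\chi_i$. Let them use $c_1$ and $c_2$ queries. Put $A=1+\sum_i\psi_i$ and $B=1+\sum_i\psi_i\chi_i$.

Outside a failure event of probability $\kappa$, one can simulate the following: draw $\omega\in[1,4]$ from a law that depends only on the tests, and then draw independent Poisson counts with means $\omega p_L\psi_i\chi_i$. The expected number of queries outside the failure event is
\[
\tO\big(\sqrt B\,(c_1\sqrt n+c_2\sqrt A)\big).
\]
\end{lem}

\begin{proof}
Add an index $0$ that both tests always accept. On a uniform index, the first test accepts with probability $A/(n+1)$. Estimate $A$ and amplify this test. This gives a circuit with $\tO(c_1\sqrt{n/A})$ queries that produces $i$ with probability $\psi_i/A$.

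Append the second test. The combined circuit accepts with probability $B/A\ge1/(n+1)$. Estimate this probability as well, and let $\hat B$ be twice the product of the two estimates. Then $\hat B\in[B,4B]$. With $\tO(\sqrt{A/B})$ calls to the combined circuit, amplification produces one sample from the distribution $\psi_i\chi_i/B$.

Take a Poisson number of independent samples, with mean $p_L\hat B$, and discard the index $0$. By Poisson splitting, the counts have the required law with $\omega=\hat B/B$. Since $p_L=O(\Lambda)$, the expected cost is $\tO\big(B\sqrt{A/B}\,(c_1\sqrt{n/A}+c_2)\big)$. Taking every $\delta$ in Fact~\ref{fact:q} to be a sufficiently small inverse power of $N$ makes the total error at most $\kappa$.
\end{proof}

\begin{lem}[Cost of one stage]\label{lem:cost}
Outside a failure event of probability $N^{-20}$, Algorithm~\ref{alg} can be simulated with $\tO(\sqrt n\,T^{3/4}+T^{3/2})$ expected queries, given the baseline returns $\beta_t$.
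\end{lem}

\begin{proof}
Implement the tests by Fact~\ref{fact:q}(i) with $\delta=\kappa$. A fast test estimates the gain with error less than $R/2$ and compares the estimate with $3R/2$. A slow test estimates $H_i(j)$ with error less than $1$ and compares the estimate with $10\ell$. Tokens of level $0$ are uniform and need no queries. For the other levels we call Lemma~\ref{lem:sample}, at most $N^3$ times in all. There are $\tO(1)$ tracks and levels, so it suffices to bound the cost of one track and one level $\ell\ge1$.

On the slow track, the first test always accepts. The second runs the tests for checkpoints $1,\dots,j$. If the first acceptance is at $j$, it accepts with probability $p_\ell/p_L$, and otherwise it rejects. This gives the means in Eq.~\eqref{eq:rate}. We have $c_2=\tO(1+\eta T)=\tO(\sqrt T)$ and $B\le1+W$. The $P$ checkpoints together cost $\tO(\sqrt{nT(1+W)})$.

Now take a fast track with $J$ intervals, so that $J\le XT/R=\tO(\sqrt T)$. At checkpoint $j$, the first test is the test for $I_j$, and $c_1=\tO(\sqrt T/J)$. The second runs the tests for $I_1,\dots,I_{j-1}$. If exactly $\ell-1$ of them accept, it accepts with probability $p_\ell/p_L$, and otherwise it rejects. Thus $c_2=\tO(\sqrt T)$, and the means are again those in Eq.~\eqref{eq:rate}.

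Let $A_j,B_j$ be the parameters of Lemma~\ref{lem:sample} at checkpoint $j$, and let $J'$ be the last checkpoint reached. The sum $\sum_{j\le J'}\psi_i(j)$ is the expected number of accepting tests for asset $i$. It is therefore at most $L+JF_{i,L}(J')$. This gives
\[
\sum_jB_j\le J+W,\qquad\sum_jA_j\le nL+J(1+W).
\]
By Cauchy--Schwarz, the cost of the track is, up to logarithmic factors,
\begin{equation}\label{eq:cost}
c_1\sqrt{nJ\textstyle\sum_jB_j}+c_2\sqrt{\textstyle\sum_jA_j\sum_jB_j}
=\tO\Big(\sqrt{nT(J+W)}+\sqrt{TJ}\,(J+W)\Big).
\end{equation}

By Theorem~\ref{thm:pool} and Jensen's inequality, all sampling costs $\tO(\sqrt n\,T^{3/4}+T^{5/4})$ in expectation. Reading the daily prices of the pool costs at most $4T\,\E W=\tO(T^{3/2})$.
\end{proof}

\begin{theorem}[Quantum online portfolio optimization]\label{thm:main}
Let $n\ge2$, $0<\epsilon\le1/2$ and $T\ge K(\epsilon^{-2}\log(n/\epsilon)+\log^9n)$. Given Data Input~\ref{input}, there is a quantum algorithm that, on every oblivious market, has expected regret at most $\epsilon$ and makes
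\[
\tO\Big(\frac{\sqrt n}{\epsilon^{3/2}}+\frac1{\epsilon^3}\Big)
\]
expected queries. Its transaction cost is $O(TC/\epsilon)$. The expected number of distinct assets that it ever holds is $\tO(1/\epsilon)$.
\end{theorem}

\begin{proof}
\emph{Stacking the stages.} First let $T$ be as in Section~\ref{sec:pool}. Holding asset $1$ has total regret at most $\Gamma_0=T\log(1/r)$. Run one stage for each value $\Gamma=\Gamma_0,\Gamma_0/2,\dots$ that is at least $\Gamma_*$. The first baseline holds asset $1$, and each later baseline is the output of the preceding stage. The stages run side by side with independent randomness, and each passes its return to the next.

No stage affects an earlier one, so we may condition on the baseline when analyzing each of the $O(\log T)$ stages. Theorem~\ref{thm:stage} and Eq.~\eqref{eq:good} show that the last stage has expected total regret $O(\sqrt{T\log(nT)})$. By Theorem~\ref{thm:pool}, the stages use $\tO(\sqrt T)$ distinct assets in expectation.

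Simulate the stages by Lemma~\ref{lem:cost}. If $N^5$ queries are ever reached, abort and hold asset $1$. The simulation failures add $O(1)$ to the expected query count and to the expected number of assets. By Markov's inequality, an abort or a failure has probability $O(N^{-2})$. This adds $O(1)$ to the expected total regret.

\emph{General horizons.} Let $T'$ be the least power of two above $K'(\epsilon^{-2}\log(n/\epsilon)+\log^9n)$. Choose the constant $K'$ so large that the algorithm above applies to horizon $T'$ and has expected regret at most $\epsilon/4$. For $K\ge2K'$ we have $T\ge T'$.

Put $m=\lceil T/T'\rceil$. Pad the market to $mT'\le2T$ days with days on which all price relatives equal $1$, and cut it into $T'$ blocks of $m$ days. Choose one uniformly random day in each block. Run the algorithm on these $T'$ days, revealing each at the end of its block, and use its $j$-th portfolio throughout block $j$.

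This portfolio is independent of the day chosen in block $j$. Hence the expected total regret against the best portfolio for the full market is $m$ times the expected total regret against that same portfolio on the chosen days. It is at most $mT'\epsilon/4\le T\epsilon/2$. Since $T'=\tO(\epsilon^{-2})$, the bounds on queries and distinct assets follow.

\emph{Transaction cost.} As in Reference~\cite{LR}, we invest in a sample. For each block, draw $s=\lceil1/(r^2\epsilon)\rceil$ assets independently from its portfolio and give each weight $1/s$. These draws do not affect the stages. The sampled return is unbiased and has variance at most $1/(4s)$. By Fact~\ref{fact:elem}(ii), the expected regret grows by at most $1/(8r^2s)\le\epsilon/8$. The transaction cost is at most $sTC$.
\end{proof}

The algorithm is also time-efficient if the $\tO(\epsilon^{-2})$ signals and chosen days are stored in a table that can be read in superposition. Each query in a test then needs $\tO(1)$ further operations, and the portfolios are explicit lists of expected length $\tO(1/\epsilon)$. The expected run time, apart from issuing the daily orders, thus obeys the query bound.

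\begin{corollary}\label{cor}
Let $n\ge T^{3/2}$, $T\ge\max\{2,K\log^9n\}$ and $\epsilon=K_2\sqrt{\log n/T}$. Here $K_2$ is a sufficiently large constant, and $K$ may depend on it. In oblivious markets, expected regret $\epsilon$ takes $\tilde\Theta(\sqrt n\,T^{3/4})$ expected queries to the joint oracle and transaction cost $\Theta(T^{3/2}C/\sqrt{\log n})$. One algorithm attains both bounds. With daily oracles, the same regret and transaction cost are attained with $\tO(\sqrt n\,T^{5/4})$ expected queries.
\end{corollary}

\begin{proof}
The statements about the joint oracle follow from Theorems~\ref{thm:lower} and~\ref{thm:main}, because $\log(n/\epsilon)=O(\log n)$ and $\epsilon^{-3}\le\sqrt n\,T^{3/4}$.

With daily oracles, evaluate each test exactly by reading its days one at a time. This multiplies the bounds on $c_1$ and $c_2$ in the proof of Lemma~\ref{lem:cost}, and hence the sampling costs, by at most $\sqrt T$. The total is $\tO(\sqrt n\,T^{5/4}+T^{7/4})=\tO(\sqrt n\,T^{5/4})$.
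\end{proof}

\section{Discussion and conclusion}

For large oblivious markets with a joint oracle, the exponent of $T$ in Reference~\cite{LR} can be lowered from $3$ to $3/4$ and no further. An arbitrary price sequence then costs only polylogarithmically more queries than a market that is independent from day to day. The exponent of $T$ in the transaction cost can be lowered from $2$ to $3/2$ and no further.

Four questions remain. With daily oracles, our bounds place the exponent between $3/4$ and $5/4$. For $1/\epsilon\ll n\ll1/\epsilon^3$, the cost of reading the pool every day exceeds the lower bound, and it may be avoidable. We have not optimized the logarithmic factors or the dependence on $r_{\min}$. Finally, Reference~\cite{LR} also discusses markets that react to the investor's trades. Theorem~\ref{thm:lower} applies to algorithms for such markets, but Theorem~\ref{thm:main} does not cover them. A market that sees the trades learns about the hidden tokens, and the proof of Lemma~\ref{lem:noise} no longer applies.

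\appendix
\section{Useful inequalities}

\begin{fact}[Taylor and Gaussian bounds]\label{fact:elem}\leavevmode
\begin{enumerate}
\item[(i)] For $|u|\le1/2$, we have $u-u^2\le\log(1+u)\le u$.
\item[(ii)] For $a,b\in[r,1]$,
\[
-\frac{(a-b)^2}{2r^2}\le\log a-\log b-\frac{a-b}b\le-\frac{(a-b)^2}2 .
\]
\item[(iii)] Let each $\xi_t$ be standard Gaussian given the past, and let $c_t$ be determined by the past, with $\sum_tc_t^2\le v$. For $a\ge0$,
\[
\Pr\Big[\sum_tc_t\xi_t\ge a\Big]\le e^{-a^2/(2v)},\qquad
\E\max\{0,\xi_1-a\}\le e^{-a^2/2}.
\]
\end{enumerate}
\end{fact}

\end{document}
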